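# How many noise variables can an honest forest ignore? A sharp threshold for sensitivity with binary variables

Claude

*Autonomous unpublished manuscript*

Screening assays are judged by their sensitivity at a fixed specificity of $r\%$ (S@r), and most of the variables they measure are uninformative. We ask how many such variables an honest random forest, of the kind used in MIGHT, can absorb before its S@r is lost. We answer this for $d$ binary variables, of which a fixed number are informative and the rest are independent fair coins. The dimension $d$ is a power of the number of patients $n$, and each Gini split examines $m=d^\gamma$ variables, with $0<\gamma<1$. Each patient helps choose a tree's splits with probability $\rho$, the depth is at most $(1-\delta)\log_2n$, and infinitely many trees are averaged. The forest's probabilities then collapse to the prevalence. We prove that what remains is a small additive score of the informative variables plus Gaussian noise. The score dominates below $d=n\,m^{2/(1+\rho)}$ and the noise dominates above it, up to factors $n^{o(1)}$. With one informative variable, $m=\sqrt d$ and $\rho=0.4$, S@r tends to the optimum for exponents of $d$ below 3.5 and to chance above 3.5. With unstratified sampling of patients, the out-of-bag estimate of S@r tends to zero once the exponent exceeds 2.

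honest forests | noise variables | sensitivity and specificity | phase transition

> **Significance.** High-dimensional guarantees for forests require that a typical tree find the informative variables. In a model with binary variables, we show that a forest can rank patients correctly when almost none of its trees do, and we find the exact exponent at which this ability ends. The exponent depends on how much data each tree spends on choosing splits, and not on its depth.

An exploratory biomarker study may have a few hundred patients and many thousands of variables. Curtis et al. (1) proposed MIGHT for this setting. It is a random forest (2) of honest trees (3). About 40% of patients choose each tree's splits, another 40% fill its leaves, and the rest are scored by it. In their simulations, S@98 was nearly unaffected by thousands of noise variables, while that of a default random forest fell. In their plasma data, adding a variable set often lowered S@98. Their consistency theorems concern a fixed distribution, so they do not say how much noise is too much.

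High-dimensional theory does not say either, unless trees of depth $L$ are likely to encounter a given variable. Syrgkanis and Zampetakis (4) let every variable compete at each split, and Chi et al. (5) use a fixed fraction of them. The bound of Klusowski and Tian (6) allows any $m$ but is informative only when $Lm/d$ is large. For the default $m=\sqrt d$ and logarithmic depth, this limits $d$ to $o(\log^2n)$. Mei et al. (7) compute the error of forests whose splits do not depend on the sample, which excludes the chance associations studied here. Nakayama (8) proves failure when $n$ and the number of trees are fixed and $d$ grows.

The closest idea we know is informal. Hastie et al. (ref. 9, section 15.3.4) observed in simulations that forests classify well despite many noise variables. They attributed this to the insensitivity of classification to errors in the estimated probabilities. It is also known that a small $m$ acts as shrinkage (10), and that linear classifiers can fail by accumulating noise (11). We determine where these effects balance for greedy honest trees of growing depth. To our knowledge, neither side of the resulting threshold was known.

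## Results

**A Forest That Rarely Sees the Signal.** Each patient has a label $Y\in\{0,1\}$, with prevalence $\pi$, and $d$ binary variables $X=(U,V)$. The $s$ informative variables $U$ have a fixed joint law with $Y$. The noise variables $V$ are fair signs, independent of each other and of $(U,Y)$. Let $F(x)$ be the average prediction of infinitely many honest Gini trees. We assume throughout that

$$d=n^{\alpha+o(1)},\qquad m=d^{\gamma+o(1)},\qquad 1\le L\le(1-\delta)\log_2n,$$

for fixed $\alpha>0$ and $\gamma,\delta\in(0,1)$. *Materials and Methods* completes the specification, and *SI Appendix* contains all proofs.

As in CoMIGHT, the multi-set version of MIGHT (1), candidates may be drawn separately from several variable sets. Variable $k$ is then a candidate with probability about $w_km/d$. For ordinary sampling, $w_k=1$. Define

$$\kappa=\frac{Lm}{d},\qquad \sigma_*^2=\frac{m^{2\rho/(1+\rho)}}{nd},\qquad a(u)=\sum_{k=1}^s w_k\big\{P(Y=1\mid U_k=u_k)-\pi\big\}.$$

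A patient's path through a tree meets an informative variable with probability $O(\kappa)$, which tends to zero polynomially.

**Theorem 1.** *Under the assumptions above, there are numbers $b$ and $\beta_k$, depending on the cohort, such that for a new patient*

$$F(X)=b+\kappa\,a(U)+\sum_k\beta_kV_k+o_P(\kappa+\sigma),\qquad \sigma^2=\sum_k\beta_k^2 .$$

*Moreover, $\sigma=\sigma_*\,n^{o_P(1)}$, and $\max_k|\beta_k|/\sigma\to0$ in probability.*

The noise variables therefore act as a single Gaussian variable with standard deviation $\sigma$.

The exponent has a simple source. A noise variable adds to the variance of the forest when two trees both split on it. To beat $m$ competitors, its standardized association with the labels must reach about $\sqrt{2\log m}$. At the roots of two trees these statistics have correlation $\rho$, because the trees share patients. A common candidate thus wins in both with probability about $m^{-2/(1+\rho)}$. Deeper nodes overlap less, and the proof shows that they do not affect the leading order.

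**The Threshold for Sensitivity.** Let $S@r(f)$ be the sensitivity on new patients of thresholding a score $f$ at specificity $r\%$, with randomization at the threshold. Put

$$\theta=\alpha\Big(1-\frac{2\gamma}{1+\rho}\Big),\qquad\text{so that}\qquad \frac{d}{n\,m^{2/(1+\rho)}}=n^{\theta-1+o(1)}.$$

**Theorem 2.** *Under the same assumptions, fix $0<r<100$. The following limits hold in probability.*

*(i) If $\theta<1$ and $P(Y=1\mid U)$ is a function of $a(U)$, then $S@r(F)\to S@r(a)$. This limit is optimal when that function is nondecreasing, as it always is for $s=1$.*

*(ii) If $\theta>1$, then $S@r(F)\to1-r/100$, the chance level.*

*(iii) For every $\theta$, $\sup_x|F(x)-\pi|\to0$.*

The extra condition in (i) only excludes ties in $a$ between patients of different risk. By (iii), mutual information computed from the forest's probabilities tends to zero, even when its sensitivity tends to the optimum.

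For $m=\sqrt d$, the threshold is $d=n^{1+1/\rho}$. Using fewer patients to choose the splits raises it. If $(1+\rho)/2\le\gamma<1$, no power of $n$ reaches it.

A forest of $B$ trees differs from $F$ at a new patient by $O_P(B^{-1/2})$. Theorem 1 and parts (i) and (ii) therefore also hold whenever $B\kappa^2\to\infty$.

**What the Out-of-Bag Estimate Reports.** MIGHT estimates S@r from the scores $O_i$ obtained by averaging the trees that held patient $i$ out. These scores have a different threshold.

**Theorem 3.** *Under the same assumptions, including unstratified assignment of patients to groups, there is a number $b'$, common to all patients, such that*

$$O_i=b'+\kappa\,a(U_i)-Y_i/n+o_P(\kappa+1/n).$$

*If $n\kappa\to\infty$, all but a vanishing fraction of pairs with different values of $a$ are ordered as $a$ orders them. If $n\kappa\to0$, the S@r computed from the pairs $(O_i,Y_i)$ tends to zero in probability, for every $0<r<100$.*

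The term $-Y_i/n$ is the known effect of holding a patient out on the class balance (12, 13). The theorem identifies when it overwhelms the signal. Table 1 collects the results.

**Table 1.** Limits for one informative variable, $m=\sqrt d$, $\rho=0.4$ and $d=n^\alpha$.

| Range | Probabilities | S@r on new patients | Out-of-bag scores |
|---|---|---|---|
| $0<\alpha<2$ | prevalence | optimal | separate the two marker values correctly |
| $2<\alpha<3.5$ | prevalence | optimal | report S@r = 0 |
| $\alpha>3.5$ | prevalence | chance | report S@r = 0 |

**Combining Variable Sets.** Below the threshold, noise is asymptotically harmless, but a second variable set can still lower sensitivity.

Take $\theta<1$, $\pi=1/2$, and two markers that are independent given $Y$. The first is present in 90% of cases and 2% of controls. By Theorem 2, a variable set in which it is the only informative variable has limiting S@98 equal to 0.90.

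The second marker is present in 55% of cases and 45% of controls. Suppose it belongs to a set one tenth as large that supplies equally many candidates, so that $w_2=10w_1$. The first marker changes $a$ by $0.886\,w_1$, and the second changes it by $0.1\,w_2=w_1$. Patients are therefore sorted by the weak marker first. Those with both markers make up 49.5% of cases and 0.9% of controls. Those with only the weak marker make up 5.5% and 44.1%. The limiting S@98 of the combined forest is

$$0.495+0.055\times\frac{0.011}{0.441}\approx0.496 .$$

Ordinary sampling gives the same limit if the second set contains ten copies of the weak marker.

## Discussion

In this model, the probabilities, the out-of-bag sensitivity and the true sensitivity fail at three different dimensions. A low reported S@r, or a mutual information near zero, need not mean that the forest ranks poorly. A fall in S@r after adding a variable set need not mean that the set added noise. It can also result from the way the forest weights variables by their sampling rates and counts redundant ones repeatedly.

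The results are asymptotic and identify the threshold for true sensitivity only up to factors $n^{o(1)}$. They do not cover continuous variables with optimized cut points, correlated noise, fully grown or nonhonest trees, or $m$ proportional to $d$. We replace MIGHT's bootstrap by independent assignment to groups. Sampling within classes would hold the class balance fixed, and Theorem 3 does not apply to it. We ran no simulations, and we do not claim that these mechanisms account for the numerical findings of ref. 1.

## Materials and Methods

**Data.** Patients are independent and identically distributed. The law of $(U,Y)$ on $\{-1,1\}^s\times\{0,1\}$ is fixed. Each $U_k$ takes both values, and $0<P(Y=1\mid U)<1$. The informative variables may be dependent. The vector $V$ is uniform on $\{-1,1\}^{d-s}$ and independent of $(U,Y)$.

**Trees.** For each tree, every patient independently joins the architecture group $A$, the leaf group $\Lambda$, or the test group. The probabilities $\rho$, $\lambda$ and $1-\rho-\lambda$ are fixed and positive.

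Every node of depth below $L$ is split on the candidate with the largest Gini gain,

$$2N_+N_-(\bar Y_+-\bar Y_-)^2/N^2 .$$

Here $N$ counts the patients of $A$ in the node, and $N_\pm$ and $\bar Y_\pm$ are their counts and mean labels on the two sides. The gain is zero if a side is empty, and ties go to the lowest index. The prediction $T(x)$ is the mean label of the patients of $\Lambda$ in the leaf containing $x$. An empty leaf may take any value in $[0,1]$.

**Candidates.** The variables form a fixed number of sets, of sizes $d_g$, and each informative variable stays in one set as $n$ grows. At each node, $m_g$ candidates are drawn uniformly without replacement from the variables of set $g$ not yet used on the path. The total is $m$. The ratios $d_g/d$ and $m_g/m$ have positive limits, and $w_k=\lim(m_g/d_g)/(m/d)$ for $k$ in set $g$.

## SI Appendix

### A. Preliminaries

Write $P_*$ and $E_*$ for averages over the randomness of trees, given the cohort, so that $F=E_*T$. Positive constants $c,C$ depend only on the fixed parameters. Put $\tau=\sqrt{2\log m}$ and $\tilde Y_i=Y_i-\pi$.

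A quantity is *negligible* if it is smaller than every power of $1/n$. By Markov's inequality, an event of negligible probability has negligible $P_*$-probability outside a negligible set of cohorts. We use this without further comment.

A *cell* of depth $j$ is obtained by fixing $j$ variables. It is a *noise cell* if all of them are noise variables. We let each tree draw an independent candidate set in advance for every cell of depth below $L$. We use three facts.

**(F1) Candidates.** An unused variable $k$ is a candidate with probability $(w_k+o(1))m/d$. Given that it is, any other specified variable is a candidate with probability at most $Cm/d$. A set of $h$ unused variables contains no candidate with probability at most $e^{-chm/d}$. These are properties of sampling without replacement.

**(F2) Counts.** By Bernstein's inequality, a binomial count with mean $\mu$ lies within $(1+\sqrt\mu)\log^3n$ of $\mu$, except with probability $2e^{-c\log^3n}$. Call such a count *regular*.

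Consider two independent trees. Let $\mathcal E$ be the event that the count of patients with each label is regular in every cell of depth at most $2L$, within the whole cohort and within each of $A,\Lambda,A',\Lambda'$ and $A\cap A'$. There are $e^{O(\log^2n)}$ such cells, so $P(\mathcal E^c)$ is negligible. On $\mathcal E$, in cells of depth at most $L$ that fix at most one informative variable, these counts have relative error $O(n^{-\delta/3})$.

**(F3) Moderate deviations.** Let $W$ be a sum of independent centered variables, each bounded by $n^{-c}$, with total variance $\nu+o(1)$, where $\nu>0$. Then

$$P(W\ge y\tau)=m^{-y^2/\nu+o(1)},$$

uniformly for $y$ in compact subsets of $(0,\infty)$. This follows from Kolmogorov's upper and lower exponential bounds (ref. 14, Theorem 5.2.2).

*Split statistics.* Let $t$ be a noise cell of depth below $L$ containing $N$ patients of $A$, with mean label $p$. For an unused noise variable $k$, put

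$$Z_k(t)=\sum_i\phi_i(t)V_{ik},\qquad \phi_i(t)=\frac{\mathbf 1\{i\in A,\ X_i\in t\}(Y_i-p)}{\sqrt{Np(1-p)}} .$$

When the counts of $t$ are regular, $\phi(t)$ is a unit vector with entries $O(n^{-\delta/2})$. The Gini gain equals $Z_k(t)^2Np(1-p)/(2N_+N_-)$. Hence, on $\mathcal E$ and uniformly,

$$\text{gain of }k\text{ at }t=(1+o(1))\,\frac{2p(1-p)}{N}\,Z_k(t)^2. \tag{1}$$

Now let $t,t'$ be such cells for two trees, of depths $j,j'$, fixing disjoint sets of variables. If the counts of $t$, $t'$ and $t\cap t'$ are regular, then

$$|\langle\phi(t),\phi'(t')\rangle|\le\rho\,2^{-(j+j')/2}+o(1). \tag{2}$$

Indeed, the numerator is at most $(1+o(1))\sum\tilde Y_i^2$, summed over the patients of $A\cap A'$ in $t\cap t'$. That sum has mean $\pi(1-\pi)\rho^2n2^{-j-j'}$. The denominator is $(1+o(1))\pi(1-\pi)\rho n2^{-(j+j')/2}\ge cn^\delta$, which makes the deviations allowed by (F2) contribute $o(1)$.

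### B. Separating the signal from the noise

Let $T^0$ use the same groups and candidate sets as $T$, but always choose the best *noise* candidate. Give its empty leaves the value $\pi$. Then $F^0=E_*T^0$ is a function of $v$ alone, and it depends on the cohort only through the $V_i$ and $Y_i$.

**Lemma 1.** *Outside a negligible set of cohorts, $\sup_{u,v}|F(u,v)-F^0(v)-\kappa a(u)|=o(\kappa)$.*

*Proof.* Fix $x=(u,v)$, and condition on a cohort and groups in $\mathcal E$. Let $M$ count the appearances of informative variables as candidates along the path of $x$ in $T$. By (F1), $E_*M(M-1)=O(\kappa^2)$, and the expected number of appearances of $k$ is $(w_k+o(1))\kappa$. Thus $M\ge2$ has probability $O(\kappa^2)$. With probability $(w_k+o(1))\kappa$, we have $M=1$ and the variable is $k$.

If $M=0$, then $T(x)=T^0(v)$. Suppose that $M=1$, with variable $k$. It appears at a noise cell, where every noise variable has gain $o(1)$. If $U_k$ and $Y$ are dependent, its gain is bounded away from zero, so it is chosen and

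$$T(x)=P(Y=1\mid U_k=u_k)+o(1).$$

If they are independent, this formula holds whether or not $k$ is chosen. In both cases $T^0(v)=\pi+o(1)$. All estimates are uniform in $x$, and averaging proves the lemma. ∎

Sections C to E concern only $T^0$.

### C. How often two trees share a variable

**Lemma 2.** *Fix $0<\varepsilon<1/4$. Except with negligible probability, at every noise cell $t$ of depth below $L$, the best noise candidate satisfies $|Z_k(t)|\ge(1-2\varepsilon)\tau$.*

*Proof.* Fix $t$. Condition on the labels, the groups and the variables defining $t$, and suppose its counts are regular. The remaining $Z_k(t)$ are independent. By (F3), each exceeds $(1-\varepsilon)\tau$ with probability at least $m^{\varepsilon-1}$.

By Chernoff's bound, at least $dm^{\varepsilon-1}/2$ of them do so, except with probability $e^{-cm^\varepsilon}$. By (F1), one of these is a candidate, except with probability $e^{-cm^\varepsilon}$. A union bound over cells and Eq. 1 finish the proof. ∎

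Let $J$ and $J'$ be the sets of variables on the paths of a given patient through two independent trees. Put $\rho_{00}=\rho$, and $\rho_{jj'}=\rho/\sqrt2$ for all other pairs of depths.

**Lemma 3.** *Uniformly in $k,j,j'$, the probability that $J\cap J'=\{k\}$, with $k$ chosen at depths $j$ and $j'$, is at most*

$$(m/d)^2\,m^{-2/(1+\rho_{jj'})}\,n^{o(1)} .$$

*Also, $E\big[2^{|J\cap J'|}\mathbf 1\{|J\cap J'|\ge2\}\big]=O(L^2\kappa^2)$.*

*Proof.* Regrow both trees with variable $k$ ineligible. Let $t,t'$ be the nodes at depths $j,j'$ on the patient's paths. They depend on the labels, the groups, the other variables and the candidate sets at smaller depths. Condition on all of these. The values $(V_{ik})_i$ and the two candidate sets at $t$ and $t'$ remain independent.

On the event in question, $t$ and $t'$ are also nodes of the original trees, they fix disjoint variables, and $k$ is a candidate at both. Up to a negligible event, Eq. 2 holds and both $|Z_k(t)|$ and $|Z'_k(t')|$ are at least $y=(1-2\varepsilon)\tau$. The regularity needed for Eq. 2 does not involve variable $k$.

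Both statistics can be this large only if one of the four sums $\pm Z_k(t)\pm Z_k'(t')$ is at least $2y$. Each is a sum of independent signs whose coefficient vector has squared norm at most $2+2\rho_{jj'}+o(1)$. Hoeffding's inequality bounds the probability by

$$4\exp\{-y^2/(1+\rho_{jj'}+o(1))\}.$$

The two candidacies contribute a factor $C(m/d)^2$. Since $\varepsilon$ is arbitrary, the first claim follows.

For the second claim, condition on the cohort and the first tree. At each depth, the second path chooses a member of $J$ with conditional probability at most $C\kappa$. Hence $P(|J\cap J'|\ge q)\le(CL\kappa)^q$. Multiply by $2^q$ and sum over $q\ge2$, using $L\kappa\to0$. ∎

### D. Splits below the root do not matter

Let $F^1$ be the forest obtained by stopping each $T^0$ after its root split. For functions of a uniform $v$, write $\langle\cdot,\cdot\rangle$ for covariance and $\|\cdot\|^2$ for variance.

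**Lemma 4.** $E\|F^0-F^1\|^2\le n^{-c}\sigma_*^2+o(\kappa^2)$.

*Proof.* Let $\ell_i$ and $h_i$ be the leaf and the depth-one node containing patient $i$. Let $N(\cdot)$ count patients of $\Lambda$. Then $F^0-F^1=\sum_i\tilde Y_ig_i$, where $g_i=E_*\psi_i$ and

$$\psi_i(v)=\mathbf 1\{i\in\Lambda\}\left(\frac{\mathbf 1\{v\in\ell_i\}}{N(\ell_i)}-\frac{\mathbf 1\{v\in h_i\}}{N(h_i)}\right).$$

We have $|\psi_i|\le1$. By honesty, $g_i$ does not depend on $Y_i$. It does depend on the other labels, because one tree's leaf group overlaps another's architecture group. We first show that this costs only a logarithm.

*Step 1: dependence on the labels.* Condition on $V_1,\dots,V_n$. Expand in the orthonormal basis

$$\chi_I=\prod_{i\in I}\frac{\tilde Y_i}{\sqrt{\pi(1-\pi)}},\qquad I\subseteq\{1,\dots,n\},$$

and denote coefficients by hats. The coefficient of $\chi_I$ in $\sum_i\tilde Y_ig_i$ is $\sqrt{\pi(1-\pi)}\sum_{i\in I}\hat g_i(I\setminus\{i\})$. By Parseval and Cauchy–Schwarz, the conditional mean of $\|F^0-F^1\|^2$ is at most

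$$\sum_i\sum_I(|I|+1)\|\hat g_i(I)\|^2 .$$

For fixed tree randomness, $\psi_i$ depends only on the labels in $A$. Thus $\hat\psi_i(I)=0$ unless $I\subseteq A$, an event of probability $\rho^{|I|}$. Cauchy–Schwarz gives $\|\hat g_i(I)\|^2\le\rho^{|I|}E_*\|\hat\psi_i(I)\|^2$. This is the usual damping of high-order terms by subsampling, as in ref. 3.

The terms with $|I|>K$ therefore total at most $n\max_{q>K}(q+1)\rho^q$. Taking $K=C\log n$ with $C$ large gives

$$E\|F^0-F^1\|^2\le C\log n\sum_iE\|g_i\|^2+o(\kappa^2). \tag{3}$$

*Step 2: overlap of two paths.* For two independent trees, $\|g_i\|^2=E_*\langle\psi_i,\psi_i'\rangle$. We bound this by counting shared variables, as Mei et al. (7) do for splits that do not depend on the sample. If $J$ is the set of variables on the path of patient $i$, then

$$\mathbf 1\{v\in\ell_i\}=2^{-L}\sum_{S\subseteq J}\prod_{k\in S}v_kV_{ik}.$$

The products with $S\ne\emptyset$ are orthonormal. On $\mathcal E$, both $2^{-L}/N(\ell_i)$ and $1/(2N(h_i))$ equal $(1+O(n^{-\delta/3}))/(\lambda n)$. So the coefficient of $S$ in $\psi_i$ vanishes unless $S\subseteq J$, and it is always $O(1/n)$. When $S$ consists of the root variable alone, the two terms nearly cancel and the coefficient is $O(n^{-1-\delta/3})$.

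It follows that on $\mathcal E$, $n^2|\langle\psi_i,\psi_i'\rangle|$ is at most a constant times:

- $0$, if $J\cap J'$ is empty;
- $n^{-2\delta/3}$, if $J\cap J'$ is one variable that is the root of both trees;
- $1$, if $J\cap J'$ is any other single variable;
- $2^{|J\cap J'|}$, otherwise.

The contribution of $\mathcal E^c$ is negligible. Applying Lemma 3 and summing over variables and depths bounds the right side of Eq. 3 by

$$n^{o(1)}\,\frac{m^2}{nd}\Big(n^{-2\delta/3}m^{-2/(1+\rho)}+m^{-2/(1+\rho/\sqrt2)}\Big)+\frac{CL^2\kappa^2\log n}{n}+o(\kappa^2).$$

Since $\sigma_*^2=\frac{m^2}{nd}m^{-2/(1+\rho)}$ and $m$ is a positive power of $n$, this proves the lemma. ∎

### E. The noise from the root

Apart from a constant, $F^1(v)$ equals $\sum_k\beta_kv_k$, where

$$\beta_k=E_*\big[\mathbf 1\{\text{root}=k\}\,\Delta_k\big].$$

Here $\Delta_k$ is half the difference between the leaf-group mean labels at $V_k=1$ and $V_k=-1$. Resampling turns the hard choice of a root into a Gaussian tail probability, as in Bühlmann and Yu (15). We need that probability far into the tail.

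**Lemma 5.** *We have $\sum_k\beta_k^2=\sigma_*^2n^{o_P(1)}$. With probability tending to one, $\max_k|\beta_k|\le n^{-c}\sigma_*$.*

*Proof.* Put

$$\xi_{ik}=\frac{\tilde Y_iV_{ik}}{\sqrt{\pi(1-\pi)}},\qquad z_k=\frac1{\sqrt n}\sum_i\xi_{ik},\qquad z_k^A=\frac1{\sqrt{\rho n}}\sum_{i\in A}\xi_{ik}.$$

On $\mathcal E$, the quantities $z_k$, $z_k^A$ and $\sqrt n\,\Delta_k$ are $O(\log^3n)$. The root statistic is $Z_k=z_k^A+o(1)$, and

$$\Delta_k=\frac1{\lambda n}\sum_{i\in\Lambda}\tilde Y_iV_{ik}+O\Big(\frac{\log^6n}{n}\Big).$$

Given $A$ and the candidates, each remaining patient joins $\Lambda$ with probability $\lambda/(1-\rho)$. Up to a negligible error, therefore,

$$\beta_k=\frac{\sqrt{\pi(1-\pi)}}{(1-\rho)\sqrt n}\,E_*\big[\mathbf 1\{\text{root}=k\}\,(z_k-\sqrt\rho\,z_k^A+o(1))\big]. \tag{4}$$

Under $P_*$, the difference $z_k^A-\sqrt\rho\,z_k$ is a sum of independent centered terms of size $O(n^{-1/2})$, with total variance $1-\rho+o(1)$. By (F3), if $z_k=\zeta\tau$ and $y-\sqrt\rho\,\zeta$ is positive and bounded away from zero and infinity, then

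$$P_*(z_k^A\ge y\tau)=m^{-(y-\sqrt\rho\zeta)^2/(1-\rho)+o(1)}. \tag{5}$$

Define

$$f(\zeta)=\zeta^2+\frac{2(1-\sqrt\rho\,\zeta)_+^2}{1-\rho}.$$

This function is strictly convex. Its minimum is at $\zeta_*=2\sqrt\rho/(1+\rho)<1$, where $f(\zeta_*)=2/(1+\rho)$. In what follows, $\varepsilon>0$ is fixed and arbitrarily small.

*Upper bound on the sum.* Up to a negligible error,

$$|\beta_k|\le Cn^{-1/2}\log^3n\cdot P_*(\text{root}=k). \tag{6}$$

The mean of $P_*(\text{root}=k)^2$ is the probability that two trees both have root $k$. Lemma 3 with $L=1$ and Markov's inequality give $\sum_k\beta_k^2\le\sigma_*^2n^{\varepsilon}$ with probability tending to one.

*Lower bound on the sum.* Given the labels, the $z_k$ are independent. By (F3) and Chernoff's bound, except with negligible probability, at least $d\,m^{-\zeta_*^2-\varepsilon}$ of them satisfy $\zeta_*\le z_k/\tau\le\zeta_*+\varepsilon$. Consider one such $k$.

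Fix $y$ with $1<y<2/(1+\rho)$. When $z_k^A\le y\tau$, we have $z_k-\sqrt\rho\,z_k^A\ge c\tau$, so the integrand in Eq. 4 is nonnegative. The event $z_k^A>y\tau$ contributes at most $C(m/d)\log^3n\cdot P_*(z_k^A>y\tau)$ in absolute value.

By (F3) and Bernstein's inequality, only $o(d/m)$ noise variables have $|z^A|\ge(1+\varepsilon)\tau$, except with negligible probability. By (F1), given that $k$ is a candidate, no other such variable is a candidate with probability at least $1/2$. In that case Eq. 1 makes $k$ the root whenever $z_k^A\ge(1+2\varepsilon)\tau$. The expectation in Eq. 4 is thus at least

$$\frac md\Big\{c\,P_*\big(z_k^A\ge(1+2\varepsilon)\tau\big)-C\log^3n\cdot P_*\big(z_k^A>y\tau\big)\Big\},$$

up to a negligible error. By Eq. 5, the first term dominates by a power of $m$ when $\varepsilon$ is small. Hence

$$\beta_k\ge n^{-1/2}\,\frac md\,m^{-(1-\sqrt\rho\zeta_*)^2/(1-\rho)-O(\varepsilon)} .$$

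Squaring and summing over these $k$ gives

$$\sum_k\beta_k^2\ge\frac{m^2}{nd}\,m^{-f(\zeta_*)-O(\varepsilon)}=\sigma_*^2\,m^{-O(\varepsilon)}.$$

*The largest coefficient.* Put $\zeta_1=\gamma^{-1/2}>1$, so that $d=m^{\zeta_1^2+o(1)}$. By (F3) and a union bound, $\max_k|z_k|\le(\zeta_1+\varepsilon)\tau$ with probability tending to one. By Lemma 2, apart from a negligible event, the root must be a candidate with $|z_k^A|\ge(1-3\varepsilon)\tau$. Eq. 5 and its lower-tail counterpart give

$$P_*(\text{root}=k)\le\frac md\,m^{-(1-\sqrt\rho\zeta_1)_+^2/(1-\rho)+O(\varepsilon)} .$$

When the positive part is $O(\varepsilon)$, candidacy alone gives this bound. By Eq. 6,

$$\max_k\beta_k^2\le\frac{m^2}{nd}\,m^{-f(\zeta_1)+O(\varepsilon)}.$$

Since $f(\zeta_1)>f(\zeta_*)$, this is smaller than $\sigma_*^2$ by a power of $n$. ∎

### F. Proofs of the theorems

*Proof of Theorem 1.* Let $b$ be the mean of $F^0(v)$ over $v$. By Lemma 1, $F(X)=F^0(V)+\kappa a(U)+o_P(\kappa)$. By Lemma 4 and Chebyshev's inequality,

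$$F^0(V)=b+\sum_k\beta_kV_k+O_P(n^{-c}\sigma_*)+o_P(\kappa).$$

Lemma 5 gives the claims about the $\beta_k$ and shows that $n^{-c}\sigma_*=o_P(\sigma)$. ∎

*Proof of Theorem 2.* Theorem 1 gives $(\sigma/\kappa)^2=n^{\theta-1+o_P(1)}$.

(i) If $\theta<1$, then $(F(X)-b)/\kappa-a(U)\to0$ in probability. With probability tending to one, the cohort is such that this difference is less than half the smallest gap between values of $a$, for all but a vanishing fraction of new patients.

Apart from that fraction, a threshold on $F$ accepts every level of $a$ above some level, rejects every level below it, and accepts part of that level. Within a level, $Y$ is independent of $X$ by assumption, so equal fractions of its cases and controls are accepted. The operating point is therefore within $o(1)$ of the receiver operating characteristic curve of $a$. That curve is Lipschitz, because every level contains controls. This proves convergence. Optimality follows from the Neyman–Pearson lemma.

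(ii) If $\theta>1$, then $(F(X)-b)/\sigma=\sum_k\beta_kV_k/\sigma+o_P(1)$. Given the cohort, the sum is independent of $Y$. By the Berry–Esseen theorem, its distribution function is within $C\max_k|\beta_k|/\sigma\to0$ of the standard normal one. Cases and controls have the same continuous limiting score distribution, so sensitivity tends to $1-r/100$.

(iii) On $\mathcal E$, every leaf of $T^0$ has value $\pi+O(n^{-\delta/3})$. Now apply Lemma 1. ∎

*Proof of Theorem 3.* Groups are assigned independently, so $O_i$ is the prediction at $X_i$ of the forest grown on the other $n-1$ patients. Also,

$$\sigma_*^2=\frac{m}{d}\cdot\frac1n\cdot m^{-(1-\rho)/(1+\rho)}\le n^{-c}(\kappa+1/n)^2 .$$

Theorem 1, applied to those $n-1$ patients, therefore gives

$$O_i=E_*[\bar T\mid i\text{ in the test group}]+\kappa a(U_i)+o_P(\kappa+1/n),$$

where $\bar T$ is the mean of $T^0(v)$ over $v$.

Write $\bar T=\bar Y_\Lambda+R$, where $\bar Y_\Lambda$ is the mean label in $\Lambda$, or $\pi$ if $\Lambda$ is empty. Then

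$$R=\sum_{j\in\Lambda}\tilde Y_j\Big(\frac{2^{-L}}{N(\ell_j)}-\frac1{|\Lambda|}\Big).$$

The coefficients do not depend on the labels in $\Lambda$, and they are $O(n^{-1-\delta/3})$ on $\mathcal E$. Hence $ER^2=O(n^{-1-2\delta/3})$.

Under $P_*$, the indicators of membership in the test group are independent. Bessel's inequality gives the following stability bound, of the type proved for bagging by Soloff et al. (16):

$$\sum_i\big(E_*[R\mid i\text{ in the test group}]-E_*R\big)^2\le C\,E_*R^2 .$$

By exchangeability, each difference in this sum is $o_P(1/n)$. By symmetry, the conditional mean of $\bar Y_\Lambda$ is $\sum_{j\ne i}Y_j/(n-1)$, up to an exponentially small error. The expansion follows with $b'=\sum_jY_j/(n-1)+E_*R$.

The remainders are identically distributed across patients. By Markov's inequality, they are $o(\kappa+1/n)$ for all but a vanishing fraction of the cohort, with probability tending to one. If $n\kappa\to\infty$, then $(O_i-b')/\kappa=a(U_i)+o_P(1)$, which gives the claimed ordering. If $n\kappa\to0$, then $n(O_i-b')=-Y_i+o_P(1)$. All but a vanishing fraction of controls then score above $b'-1/(2n)$, and all but a vanishing fraction of cases score below it. Sensitivity at any fixed positive specificity tends to zero. ∎
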